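# Unfolding Fréchet means in the space of phylogenetic trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mu$ be a probability measure with finite first moment on the space $\boldsymbol T_N$ of phylogenetic trees with $N$ leaves, and let $m$ be its Fréchet mean, lying in any stratum. We prove that there is a 1-Lipschitz map from $\boldsymbol T_N$ to a Euclidean space that sends $m$ to the origin, preserves distances from $m$ and has mean zero under $\mu$. The Fréchet mean of every sample is then no further from $m$ than the Euclidean mean of its image is from the origin. For stationary ergodic samples from $\mu$ it is almost surely, to first order, a fixed function of that Euclidean mean. Thus Euclidean deviation bounds and limit theorems pass to tree space. For *iid* samples with finite third moment we obtain confidence balls and a two-sample test, at the conventional levels, with error bounds that involve neither $N$ nor the stratum. The construction also shows that the Izeki–Nayatani invariant of every complete $CAT(0)$ cube complex is zero. It can fail if right angles are replaced by any acute angle.

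## 1 Introduction

Statistical methods for data in a curved space usually work by comparing the data with vectors. On a manifold the comparison is supplied by the log map (cf. [4]). At a singular point of a stratified space the log map takes values in a cone, and even the behaviour of an average has to be worked out afresh. A leading example is the space $\boldsymbol T_N$ of phylogenetic trees of Billera, Holmes and Vogtmann [5]. It is formed by gluing Euclidean orthants, one for each tree topology, and it is a Hadamard space, that is, a complete $CAT(0)$ space.

A probability measure $\mu$ with finite first moment on a separable Hadamard space $(\boldsymbol M,d)$ has a unique Fréchet mean $m=m(\mu)$. This is the minimiser of

$$F_\mu(x)=\frac12\int\{d(x,y)^2-d(o,y)^2\}\,d\mu(y),\tag{1.1}$$

where $o$ is any base point. We call a map $\Phi:\boldsymbol M\to\mathbb R^K$ an *unfolding* of $\mu$ if, for all $y$ and $y'$,

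$$|\Phi(y)-\Phi(y')|\leqslant d(y,y'),\qquad |\Phi(y)|=d(m,y),\qquad \int\Phi\,d\mu=0.\tag{1.2}$$

The main result of this paper is that every measure with finite first moment on $\boldsymbol T_N$ has an unfolding (Theorem 3.1). This has two principal consequences. Write $m_n$ for the sample Fréchet mean of $\xi_1,\dots,\xi_n$ and $Z_n$ for the Euclidean mean of $\Phi(\xi_1),\dots,\Phi(\xi_n)$. For arbitrary points $\xi_l$ we have (Theorem 3.2)

$$d(m_n,m)\leqslant|Z_n|.\tag{1.3}$$

If $\{\xi_l\}$ is stationary and ergodic with marginal law $\mu$, then almost surely (Theorem 4.3)

$$d\big(\log_m m_n,\;U(Z_n)\big)=o(|Z_n|).\tag{1.4}$$

Here $U$ is a non-random, 1-Lipschitz, positively homogeneous map into the tangent cone at $m$. So every upper bound for $|Z_n|$ holds for $d(m_n,m)$ with the same constants, and every limit law for $Z_n$, whatever its normalisation, gives one for $m_n$.

The starting point is the work of Barden, Le and Owen [2]. Hotz et al. [13] had reduced the study of means on an open book to a Euclidean problem by folding its pages together. It is observed in [2] that this reduction breaks down in $\boldsymbol T_4$, because of the 'umbral' set of points reached by geodesics through the cone point. Central limit theorems are derived there, stratum by stratum, from a family of generalised log maps. At the cone point this family contains one map for each direction, and in general none of them has mean zero. We construct an unfolding by rebalancing such maps and then taking a direct sum of several of them.

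The limit theorems of [2] were extended to more leaves in [3], to higher co-dimensions in [1], and to general stratified spaces by Mattingly, Miller and Tran [18]. These papers treat independent samples with finite Fréchet function, under further hypotheses on $\mu$. The 'tangential collapse' of [18] is also a map to a Euclidean space. It is designed to describe the directions in which the mean fluctuates asymptotically, whereas (1.2) constrains all pairs of points. That global constraint is what yields (1.3), and what allows (1.4) to hold without independence or a second moment.

For independent samples in a Hadamard space, optimal bounds on the mean squared error were obtained in [6] and [23]. Rico and Schötz [22] study dependent samples, including reversible contractive Markov chains, and leave open whether contraction suffices without reversibility. We show that it does in tree space (Proposition 5.1). The confidence sets of Willis [27] require a fully resolved mean, while those of [16] and [20] allow singular means and are defined through the empirical Fréchet function. The procedure suggested in [2] is to test for a difference between two populations using the distance between their sample means. We calibrate that test, for *iid* samples with finite third moments, simultaneously for all $N$ and all strata (Theorem 5.2).

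Maps satisfying the first two conditions in (1.2) were introduced by Izeki and Nayatani [14] in the study of group actions. Their invariant $\delta(\boldsymbol M)\in[0,1]$ measures how nearly the third condition can be met. They showed that it vanishes for Hadamard manifolds and metric trees, and that it is positive for certain buildings. For $CAT(0)$ cube complexes, which include $\boldsymbol T_N$, Fujiwara and Toyoda [8] proved that $\delta\leqslant1/2$. We obtain $\delta=0$ (Corollary 6.1). Exact vanishing is essential here, since otherwise the right hand side of (1.3) would not tend to zero.

The paper is organised as follows. Section 2 constructs the unfolding when the mean is at the cone point. Section 3 treats arbitrary strata and proves (1.3). Section 4 proves (1.4), and Section 5 gives the finite-sample applications. Section 6 concerns cube complexes and shows that right angles are needed. The Appendix states the known geometric facts that we use, labelled (A1)–(A6).

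## 2 Fréchet means at the cone point of an orthant space

Let $E$ be a finite set of *axes* with a symmetric, irreflexive relation $e\sim f$, read as '$e$ and $f$ are incompatible'. The associated *orthant space* is

$$\boldsymbol O=\{y\in[0,\infty)^E: y_ey_f=0\text{ whenever }e\sim f\},$$

with its intrinsic metric $d$. Tree space is the case where the axes are the splits. We write $y_A$ for the vector obtained from $y$ by setting the coordinates outside $A$ to zero, and $x\cdot y$ for the Euclidean inner product. The intrinsic inner product is

$$\langle x,y\rangle=\tfrac12\{|x|^2+|y|^2-d(x,y)^2\}.$$

In this section $\mu$ is a probability measure on $\boldsymbol O$ with finite first moment and with Fréchet mean at the cone point $0$. Since $\langle x,y\rangle$ is positively homogeneous in $x$, this is equivalent to

$$\int\langle x,y\rangle\,d\mu(y)\leqslant0\qquad\text{for all }x\in\boldsymbol O.\tag{2.1}$$

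Fix $x\in\boldsymbol O$. Let $S=\{e:x_e>0\}$ be its set of axes, and let $I$ be the set of axes incompatible with some member of $S$. By (A6), the log map at $x$ has the form

$$\log_xy=y-y_I-w_x(y)-x,\qquad w_x(y)=\sum_{i=1}^k\frac{|y_{B_i}|}{|x_{A_i}|}\,x_{A_i}\in\mathbb R^S.\tag{2.2}$$

**Lemma 2.1.** *The map $w_x$ is positively homogeneous and has the following properties.*

(a) *$|w_x(y)|=|y_I|$, and the $e$-th coordinate of $w_x(y)$ vanishes unless $e$ is incompatible with an axis of $y$.*

(b) *If $y$ and $y'$ lie in a common closed orthant, then $|w_x(y)-w_x(y')|\leqslant|y_I-y'_I|$.*

(c) *$\langle x,y\rangle=x\cdot y-x\cdot w_x(y)$.*

*Proof.* Homogeneity, (a) and the identity $w_x(y)=w_x(y_I)$ follow from the description of the sets $A_i$ and $B_i$ in (A6).

In particular, $\log_xy_I=-w_x(y)-x$ lies in the Euclidean factor $\mathbb R^S$ of the tangent cone at $x$. Since $\log_x$ is 1-Lipschitz and $d(y_I,y'_I)=|y_I-y'_I|$ in a common orthant, we obtain (b).

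By (a), the vectors $y-y_I$ and $w_x(y)$ have disjoint supports, so $v=y-y_I-w_x(y)$ has norm $|y|$. As $d(x,y)=|v-x|$, it follows that $\langle x,y\rangle=x\cdot v$. This is (c), because $x\cdot y_I=0$. □

We say that a positively homogeneous map $\varphi$ from $\boldsymbol O$ to a Euclidean space is *balanced with weight* $a\in[0,\infty)^E$ if $\int\varphi\,d\mu=0$ and

$$|\varphi(y)|^2=\sum_ea_ey_e^2,\qquad|\varphi(y)-\varphi(y')|^2\leqslant\sum_ea_e(y_e-y'_e)^2\tag{2.3}$$

whenever $y$ and $y'$ lie in a common closed orthant. Geodesics are piecewise linear, so such a map is Lipschitz on $\boldsymbol O$ with constant $\max_e\sqrt{a_e}$. A balanced map with weight $\mathbf 1=(1,\dots,1)$ is therefore an unfolding.

If the maps $\varphi_j$ are balanced with weights $a^j$, and $t_j\geqslant0$, then $\bigoplus_j\sqrt{t_j}\,\varphi_j$ is balanced with weight $\sum_jt_ja^j$. We shall apply this to three types of balanced map. Let $p_e=\int y_e\,d\mu(y)$.

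(i) If $p_e=0$, then $y\mapsto y_e$ is balanced. Its weight is $1$ at $e$ and zero elsewhere.

(ii) If $e\sim f$ and $p_e,p_f>0$, then $y\mapsto y_e/p_e-y_f/p_f$ is balanced, since one of the two terms vanishes identically on each orthant. Its weight is $p_e^{-2}$ at $e$, $p_f^{-2}$ at $f$ and zero elsewhere.

(iii) Let $x$, $S$ and $I$ be as above, and suppose that $p_e>0$ for all $e\in S$. Put $q=\int w_x\,d\mu$ and $s_e=q_e/p_e$, and define

$$\varphi(y)=\big(s_ey_e-w_x(y)_e\big)_{e\in S}.\tag{2.4}$$

This map has mean zero by the choice of the $s_e$. Suppose that $y$ and $y'$ lie in the closed orthant with set of axes $D$. Then the first term of (2.4) is supported in $D$ at both points. By Lemma 2.1(a), the second term is supported outside $D$ at both points. Hence Lemma 2.1(a) and (b) give (2.3), with weight $s_e^2$ at $e\in S$, weight $1$ on $I$ and weight zero elsewhere.

Note that, for $x$ in a top stratum of $\boldsymbol T_4$, replacing each $s_e$ by $1$ turns (2.4) into the map $\Phi_x$ of [2].

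**Lemma 2.2.** *The vector $\mathbf 1$ lies in the closed convex cone generated by the weights of the maps* (i), (ii) *and* (iii).

*Proof.* If not, there is $c\in\mathbb R^E$ such that $c\cdot\mathbf 1>0$ and $c\cdot a\leqslant0$ for each of these weights $a$. The set $S=\{e:c_e>0\}$ is non-empty. The weights of type (i) show that $p_e>0$ on $S$. Those of type (ii) then show that no two axes in $S$ are incompatible. We may therefore define a point $x\in\boldsymbol O$, with set of axes $S$, by

$$x_e=c_e/p_e,\qquad e\in S.$$

By (2.1) and Lemma 2.1(c) we have $x\cdot q\geqslant x\cdot p$, that is,

$$\sum_{e\in S}c_es_e\geqslant\sum_{e\in S}c_e.$$

Let $a$ be the weight of the map (iii) determined by $x$. Since $s_e^2\geqslant2s_e-1$, and since $c_f\leqslant0$ for $f\notin S$,

$$c\cdot a=\sum_{e\in S}c_es_e^2+\sum_{f\in I}c_f\;\geqslant\;\sum_{e\in S}c_e+\sum_{f\notin S}c_f=c\cdot\mathbf 1>0.$$

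This is a contradiction. □

**Proposition 2.3.** *Let $\mu$ be a probability measure on $\boldsymbol O$ with finite first moment that satisfies* (2.1). *Then there is a positively homogeneous 1-Lipschitz map $\Psi:\boldsymbol O\to\mathbb R^K$, where $K=|E|^2$, such that $|\Psi(y)|=|y|$ for all $y$ and $\int\Psi\,d\mu=0$.*

*Proof.* By Lemma 2.2 and Carathéodory's theorem, $\mathbf 1$ is a limit of vectors $a^{(k)}$, each a non-negative combination of at most $|E|$ of the weights above. The corresponding direct sums are balanced maps $\Psi_k:\boldsymbol O\to\mathbb R^K$ with weights $a^{(k)}$. They vanish at the cone point and have Lipschitz bounds tending to $1$.

By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a positively homogeneous 1-Lipschitz map $\Psi$. The first identity in (2.3) gives $|\Psi(y)|=|y|$, and dominated convergence gives $\int\Psi\,d\mu=0$. □

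## 3 Fréchet means in an arbitrary stratum

By (A5), the tangent cone of an orthant space at any point is again an orthant space. This reduces the general case to that of the cone point.

**Theorem 3.1.** *Let $\mu$ be a probability measure with finite first moment and Fréchet mean $m$ on $\boldsymbol T_N$, or on any orthant space. Then $\mu$ has an unfolding of the form $\Phi=\Psi\circ\log_m$, where $\Psi$ is a positively homogeneous, norm-preserving, 1-Lipschitz map on the tangent cone at $m$.*

*The same holds on any separable Hadamard space whose tangent cone at $m$ is an orthant space.*

*Proof.* By (A2) and dominated convergence, the derivative of $F_\mu$ along a geodesic leaving $m$ with velocity $u$ is $-\int\langle u,\log_my\rangle\,d\mu(y)$. This is non-negative, and such velocities are dense in the tangent cone. Hence

$$\int\langle u,\log_my\rangle\,d\mu(y)\leqslant0\qquad\text{for every tangent vector }u.\tag{3.1}$$

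Thus the image of $\mu$ under $\log_m$ satisfies (2.1), and Proposition 2.3 provides $\Psi$. The conditions (1.2) follow from (A1). □

When $m$ lies in a top stratum we may take $\Psi$ to be the identity, and we recover the characterisation of the mean in [2, (3.4)]. When $m$ is the cone point of $\boldsymbol T_3$, the numbers $p_1,p_2,p_3$ satisfy the triangle inequalities. One may then send the three half lines in the directions of the sides of a triangle with those side lengths, as in [14].

The map $\Phi$ depends only on $\mu$, but it controls the mean of every other measure.

**Theorem 3.2.** *Let $\Phi$ be an unfolding of $\mu$. Let $\nu$ be any probability measure with finite first moment on the same space, and put $Z=\int\Phi\,d\nu$. Then*

$$d(m(\nu),m(\mu))\leqslant|Z|.\tag{3.2}$$

*If $\nu$ has finite second moment, then also*

$$\int d(m(\nu),y)^2\,d\nu(y)\geqslant\int|\Phi-Z|^2\,d\nu.\tag{3.3}$$

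*Proof.* Write $m=m(\mu)$ and $x=m(\nu)$. By (A3) and then (1.2),

$$\begin{aligned}
d(x,m)^2&\leqslant\int\{d(m,y)^2-d(x,y)^2\}\,d\nu(y)\\
&\leqslant\int\{|\Phi(y)|^2-|\Phi(y)-\Phi(x)|^2\}\,d\nu(y)=2\,\Phi(x)\cdot Z-d(x,m)^2.
\end{aligned}$$

Hence $d(x,m)^2\leqslant\Phi(x)\cdot Z\leqslant d(x,m)|Z|$, which gives (3.2). The left hand side of (3.3) is at least $\int|\Phi-\Phi(x)|^2\,d\nu$, and this is at least $\int|\Phi-Z|^2\,d\nu$. □

Taking $\nu$ to be an empirical measure gives (1.3). Note that the two inequalities point in opposite directions: the error is at most its Euclidean counterpart, and the sample variance is at least its Euclidean counterpart. The Studentised error is therefore also dominated, sample by sample.

## 4 Limiting behaviour of sample Fréchet means

In this section $\mu$ is a probability measure with finite first moment on an orthant space $\boldsymbol O$. We write $m$ for its mean, $\boldsymbol T$ for the tangent cone at $m$, $\log$ for $\log_m$, and $\mathcal B$ for the compact unit ball of $\boldsymbol T$. We fix an unfolding $\Phi=\Psi\circ\log$ as in Theorem 3.1.

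By (A5) there is $r>0$ such that $u\mapsto m+u$ is an isometry, inverse to $\log$, between the open $r$-balls about $0\in\boldsymbol T$ and $m\in\boldsymbol O$. Define

$$g(u,y)=\Psi(u)\cdot\Phi(y)-\langle u,\log y\rangle,\qquad h_\epsilon(u,y)=\frac{d(m+\epsilon u,y)^2-d(\epsilon u,\log y)^2}{2\epsilon^2},$$

the latter for $\epsilon|u|<r$. Both functions are non-negative: the first because $\Psi$ is 1-Lipschitz and norm-preserving, the second because $\log$ is 1-Lipschitz. They satisfy the exact identity

$$\frac{d(m+\epsilon u,y)^2-d(m,y)^2}{2\epsilon^2}=\frac{|u|^2}2-\frac{\Psi(u)\cdot\Phi(y)}\epsilon+\frac{g(u,y)}\epsilon+h_\epsilon(u,y).\tag{4.1}$$

We first examine the last term, which in $\boldsymbol T_4$ records the effect of the umbral set.

**Lemma 4.1.** *For $0<\epsilon\leqslant r/4$, the function $h_\epsilon(\cdot,y)$ vanishes at $0$ and is Lipschitz on $\mathcal B$ with constant $10\,d(m,y)/r$. The limit $Q(u,y)=\lim_{\epsilon\downarrow0}h_\epsilon(u,y)$ exists for all $u$ and $y$. For each $y$, the convergence is uniform on $\mathcal B$.*

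*Proof.* Let $D=d(m,y)$. If $D<r$ then $h_\epsilon(\cdot,y)=0$, so assume that $D\geqslant r$. Let $y^*$ be the point at distance $r/2$ from $m$ on the geodesic to $y$, and let $x=m+v$ with $|v|\leqslant\epsilon$.

The angles of the triangle $x,y^*,y$ sum to at most $\pi$, and $\angle_{y^*}(m,y)=\pi$. Hence

$$\angle_x(y^*,y)\leqslant\pi-\angle_{y^*}(x,y)\leqslant\angle_{y^*}(m,x)\leqslant\arcsin(2\epsilon/r)\leqslant\pi\epsilon/r,$$

where the third inequality is by comparison with a Euclidean triangle. The same argument in $\boldsymbol T$ gives $\angle_v(\log y^*,\log y)\leqslant\pi\epsilon/r$. So, when the two $r$-balls are identified, the direction from $x$ to $y$ and that from $v$ to $\log y$ differ by an angle of at most $2\pi\epsilon/r$. Moreover, both $d(x,y)$ and $d(v,\log y)$ are within $\epsilon$ of $D$.

By (A2), the right derivative of $\frac12\{d(m+v,y)^2-d(v,\log y)^2\}$ along any unit speed geodesic in the ball $|v|\leqslant\epsilon$ therefore has modulus at most

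$$2\epsilon+(D+\epsilon)\,2\pi\epsilon/r\leqslant10D\epsilon/r.$$

That ball is convex, so rescaling gives the Lipschitz bound.

Now fix $u$ and $y$. By Lemma 2.1(c),

$$d(x,y)^2=|x-y|^2+2\sum_i|x_{A_i}||y_{B_i}|,$$

and there are only finitely many possibilities for the sets $A_i$ and $B_i$. Put $x=m+\epsilon u$. Then $|x_A|$ is analytic in $\epsilon$ near $0$ if $m_A\neq0$, and it equals $\epsilon|u_A|$ otherwise. So the continuous function $d(m+\epsilon u,y)^2$ agrees, at each small $\epsilon>0$, with one of finitely many functions analytic near $0$. Distinct ones among these do not meet on some interval $(0,\epsilon_0)$, so it agrees with a single one there.

Thus $\epsilon^2h_\epsilon(u,y)$ is given by a convergent power series for small $\epsilon>0$. It is $O(\epsilon^2)$ by the first part, so the limit exists. Uniformity on $\mathcal B$ follows from the Lipschitz bound. □

Let $Q(u)=\int Q(u,y)\,d\mu(y)$. This function is continuous, non-negative and positively homogeneous of degree two. Define

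$$\mathcal C=\Big\{u\in\boldsymbol T:\int\langle u,\log y\rangle\,d\mu(y)=0\Big\}.$$

This is the escape cone of [18]. It is closed and convex by (3.1) and (A4). Since $\Phi$ has mean zero, $\mathcal C$ is also the set of $u$ for which $\int g(u,y)\,d\mu(y)=0$. As $g$ is continuous and non-negative,

$$g(u,y)=0\qquad\text{for all }u\in\mathcal C\text{ and }y\in\operatorname{supp}\mu.\tag{4.2}$$

Let $H$ be the linear span of $\Phi(\operatorname{supp}\mu)$. For $z\in H$ and $u\in\boldsymbol T$, put

$$J_z(u)=\tfrac12|u|^2+Q(u)-\Psi(u)\cdot z.$$

**Lemma 4.2.** *For each $z\in H$, the function $J_z$ has a unique minimiser $U(z)$ on $\mathcal C$. The map $U:H\to\mathcal C$ is 1-Lipschitz and positively homogeneous, with $U(0)=0$.*

*Proof.* The functions $\langle\cdot,\log y\rangle$ are concave, depend continuously on $y$, and have integral zero on $\mathcal C$. So, for $y\in\operatorname{supp}\mu$, each is affine along geodesics in $\mathcal C$. By (4.2), the same is true of $\Psi(\cdot)\cdot z$ for $z\in H$.

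On $\mathcal C$, (4.1) and Lemma 4.1 show that $\frac12|u|^2+Q(u)$ is the limit of $\epsilon^{-2}\{F_\mu(m+\epsilon u)-F_\mu(m)\}$. It is therefore 1-convex, by (A3). Hence $J_z$ is continuous, coercive and 1-convex on $\mathcal C$. It has a unique minimiser $U(z)$, and

$$J_z(u)\geqslant J_z(U(z))+\tfrac12d(u,U(z))^2,\qquad u\in\mathcal C.$$

Take $u=U(z')$ and add the same inequality with $z$ and $z'$ interchanged. This gives

$$d(U(z),U(z'))^2\leqslant\{\Psi(U(z))-\Psi(U(z'))\}\cdot(z-z')\leqslant d(U(z),U(z'))\,|z-z'|.$$

Finally, $J_{tz}(tu)=t^2J_z(u)$ for $t>0$, and $J_0\geqslant0=J_0(0)$. □

The variational form of $U$ is familiar from constrained $M$-estimation [9] and from [18]. The new feature of the following proof is the sign of $g$. It ensures that the sample enters (4.1), to leading order, only through $Z_n$, so that no estimate for an empirical process is required.

**Theorem 4.3.** *Let $\mu$ be a probability measure with finite first moment on $\boldsymbol T_N$, or on any orthant space. Let $\{\xi_l\}$ be a stationary ergodic sequence with marginal law $\mu$, let $m_n$ be the sample Fréchet mean of $\xi_1,\dots,\xi_n$, and put $Z_n=n^{-1}\sum_{l\leqslant n}\Phi(\xi_l)$. Then, almost surely, there is a sequence $\eta_n\to0$ such that*

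$$d(\log m_n,U(Z_n))\leqslant\eta_n|Z_n|\qquad\text{for all }n.$$

*Proof.* Write $\mu_n$ for the empirical measure, and let

$$\Delta_k(y)=\sup\{|h_\epsilon(u,y)-Q(u,y)|:u\in\mathcal B,\ 0<\epsilon\leqslant r/(4k)\}.$$

By Lemma 4.1 and dominated convergence, $\int\Delta_k\,d\mu\to0$ as $k\to\infty$.

Apply the ergodic theorem to $d(m,\cdot)$, to $\Phi$, to each $\Delta_k$, and to $g(u,\cdot)$ and $Q(u,\cdot)$ for $u$ in a countable dense subset of $\mathcal B$. Fix an outcome for which all these averages converge to their expectations and all the $\xi_l$ lie in $\operatorname{supp}\mu$. Such outcomes have probability one.

Then $Z_n\in H$ and $\epsilon_n=|Z_n|\to0$. On $\mathcal B$, the functions $g(\cdot,y)$ and $Q(\cdot,y)$ have Lipschitz constants bounded by a fixed multiple of $d(m,y)$. Their averages therefore converge uniformly on $\mathcal B$. Using the $\Delta_k$, we deduce that $\int h_{\epsilon_n}(u,y)\,d\mu_n(y)\to Q(u)$ uniformly on $\mathcal B$, along those $n$ for which $\epsilon_n>0$.

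If $\epsilon_n=0$, then $m_n=m$ by Theorem 3.2 and there is nothing to prove. Otherwise put

$$z_n=Z_n/\epsilon_n,\qquad u_n=\epsilon_n^{-1}\log m_n.$$

Then $|z_n|=1$ and, by Theorem 3.2, $u_n\in\mathcal B$. We must show that $d(u_n,U(z_n))\to0$. By compactness and the continuity of $U$, it suffices to show that $u=U(z)$ whenever $u_n\to u$ and $z_n\to z$ along a subsequence.

Along such a subsequence, (4.1) gives

$$\frac{F_{\mu_n}(m+\epsilon_nv)-F_{\mu_n}(m)}{\epsilon_n^2}=J_z(v)+\frac1{\epsilon_n}\int g(v,y)\,d\mu_n(y)+o(1),$$

uniformly for $v\in\mathcal B$. The left hand side is minimised at $v=u_n$. At the point $v=U(z)\in\mathcal B\cap\mathcal C$, the integral vanishes by (4.2). Consequently,

$$J_z(u_n)+\frac1{\epsilon_n}\int g(u_n,y)\,d\mu_n(y)\leqslant J_z(U(z))+o(1).\tag{4.3}$$

As $J_z$ is bounded on $\mathcal B$ and $g\geqslant0$, the integral in (4.3) tends to zero. Hence $\int g(u,y)\,d\mu(y)=0$, that is, $u\in\mathcal C$. Dropping the integral from (4.3) gives $J_z(u)\leqslant J_z(U(z))$. By Lemma 4.2, $u=U(z)$. □

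**Corollary 4.4.** *In the setting of Theorem 4.3, let $a_n>0$ be any constants. If $a_nZ_n\xrightarrow{d}Z$, then $a_n\log m_n\xrightarrow{d}U(Z)$.*

*Proof.* We have $d(a_n\log m_n,U(a_nZ_n))\leqslant\eta_n|a_nZ_n|$, which tends to zero in probability, and $U$ is continuous. □

For example, suppose that $\mu$ has finite second moment, and let $V$ be the covariance matrix of $\Phi(\xi_1)$. For *iid* samples we obtain, in every stratum and with no further condition on $\mu$,

$$\sqrt n\,\log m_n\xrightarrow{d}U(Z),\qquad Z\sim N(0,V).$$

Theorem 4.3 and the Euclidean law of the iterated logarithm also show that the set of limit points of $\sqrt{n/(2\ln\ln n)}\,\log m_n$ is almost surely $\{U(V^{1/2}z):|z|\leqslant1\}$.

Still assuming a second moment, consider a stationary Markov chain whose transition operator has norm less than one on the mean-zero functions in $L^2(\mu)$. The central limit theorem of [10] then gives the same form of limit law, with $V$ replaced by the asymptotic covariance. Corollary 4.4 applies equally when $Z_n$ has a non-Gaussian limit, as may happen with heavy tails or long memory.

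Note that, if $m$ lies in a top stratum of $\boldsymbol T_4$ and $\mu$ gives no mass to the boundary of the umbral set $\mathcal U$, then $Q(u)=\frac12E[\,|\xi_1|1_{\{\xi_1\in\mathcal U\}}]\,uMu^\top$, where $M$ is the Hessian of the norm at $m$. With $\Psi$ the identity, $U$ is then multiplication by the matrix $A$ of [2, Theorem 3.1].

## 5 Fréchet means of finite samples

The dimension $K$ may be very large, and $\Phi$ is not given by a formula. Neither appears in the results of this section. We write $\sigma^2=\int d(m,y)^2\,d\mu(y)$ for the Fréchet variance, which by (1.2) equals $\int|\Phi|^2\,d\mu$.

**Proposition 5.1.** *Let $\mu$ be a probability measure on an orthant space with $\sigma^2<\infty$, and let $\xi_1,\dots,\xi_n$ each have law $\mu$.*

(a) *If $\rho_{kl}$ is the maximal correlation between functions of $\xi_k$ and functions of $\xi_l$, then*

$$E[d(m_n,m)^2]\leqslant\frac{\sigma^2}{n^2}\sum_{k,l=1}^n\rho_{kl}.$$

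(b) *Suppose that $\{\xi_l\}$ is a stationary Markov chain with kernel $P$, and let $0\leqslant\lambda<1$. Assume either that $P$ has norm at most $\lambda$ on the mean-zero functions in $L^2(\mu)$, or that the measures $P(x,\cdot)$ have finite first moments and satisfy $W_1(P(x,\cdot),P(x',\cdot))\leqslant\lambda\,d(x,x')$ for all $x,x'$, where $W_1$ is the Wasserstein distance. Then*

$$E[d(m_n,m)^2]\leqslant\frac{1+\lambda}{1-\lambda}\,\frac{\sigma^2}n.$$

*Proof.* By (1.3), $E[d(m_n,m)^2]\leqslant n^{-2}\sum_{k,l}E[\Phi(\xi_k)\cdot\Phi(\xi_l)]$. Applying the definition of $\rho_{kl}$ to each coordinate of $\Phi$ gives (a).

For (b), it suffices by the Cauchy–Schwarz inequality to show that $\int|P^j\Phi|^2\,d\mu\leqslant\lambda^{2j}\sigma^2$. This is immediate under the first assumption. Under the second, $P^j\Phi$ is $\lambda^j$-Lipschitz and has mean zero, so that

$$\int|P^j\Phi|^2\,d\mu\leqslant\int|P^j\Phi-P^j\Phi(m)|^2\,d\mu\leqslant\lambda^{2j}\sigma^2.\qquad\square$$

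We turn to inference. Let $\sigma_n^2=n^{-1}\sum_ld(m_n,\xi_l)^2$ be the sample Fréchet variance, let $\beta=\sigma^{-3}\int d(m,y)^3\,d\mu(y)$, and let $\zeta$ be a standard Gaussian variable. We use the theorem of Székely and Bakirov [25] that every centred Gaussian vector $G$ with $E|G|^2=1$ satisfies

$$P(|G|>t)\leqslant P(|\zeta|>t)\qquad\text{whenever }t\geqslant\sqrt{1.54}.\tag{5.1}$$

**Theorem 5.2.** *There is an absolute constant $c$ such that the following hold on every orthant space and for every $t\geqslant3/2$.*

(a) *If $\xi_1,\dots,\xi_n$ are iid with law $\mu$, where $0<\sigma<\infty$ and $\beta<\infty$, then*

$$P\Big(d(m_n,m)>\frac{t\sigma_n}{\sqrt n}\Big)\leqslant P(|\zeta|>t)+c\Big(\frac\beta{\sqrt n}\Big)^{1/4}.$$

(b) *Let primes refer to a second such sample, independent of the first, from a law $\mu'$ with the same Fréchet mean. Then*

$$P\Big(d(m_n,m'_{n'})>\frac{t\sigma_n}{\sqrt n}+\frac{t\sigma'_{n'}}{\sqrt{n'}}\Big)\leqslant P(|\zeta|>t)+c\Big(\frac\beta{\sqrt n}+\frac{\beta'}{\sqrt{n'}}\Big)^{1/4}.$$

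*Proof.* We prove (b). For (a), omit the second sample and take $\theta=1$ below. Let $\epsilon^4=\beta/\sqrt n+\beta'/\sqrt{n'}$. By enlarging $c$, we may assume that $\epsilon\leqslant1/20$. All implied constants will be absolute.

Put $Y_l=\Phi(\xi_l)/\sigma$ and $W=n^{-1/2}\sum_lY_l$. Define $W'$ similarly, using an unfolding of $\mu'$. By (3.3),

$$\sigma_n^2/\sigma^2\geqslant n^{-1}\sum_l|Y_l|^2-|W|^2/n.$$

Since $\beta\geqslant1$, the von Bahr–Esseen inequality [26] gives

$$E\Big|\sum_l(|Y_l|^2-1)\Big|^{3/2}\leqslant2n\,E\big||Y_1|^2-1\big|^{3/2}\leqslant4n\beta.$$

Hence $P(n^{-1}\sum_l|Y_l|^2<1-\epsilon)\leqslant4\epsilon^{5/2}$. Also $P(|W|^2>n\epsilon)\leqslant1/(n\epsilon)\leqslant\epsilon^7$. So, outside an event of probability $O(\epsilon)$, we have $\sigma_n\geqslant(1-2\epsilon)\sigma$ and likewise $\sigma'_{n'}\geqslant(1-2\epsilon)\sigma'$.

Let $b=\sigma/\sqrt n$, $b'=\sigma'/\sqrt{n'}$ and $\theta=b/(b+b')$, and form the vector $X=(\sqrt\theta\,W,\sqrt{1-\theta}\,W')$. By (3.2) and the Cauchy–Schwarz inequality,

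$$d(m_n,m'_{n'})\leqslant b|W|+b'|W'|\leqslant(b+b')|X|.$$

The probability in (b) is therefore at most $P(|X|>t(1-2\epsilon))+O(\epsilon)$.

The vector $X$ has $E|X|^2=1$. It is a sum of independent centred vectors whose third absolute moments total at most $\epsilon^4$. Let $G$ be a centred Gaussian vector with the same covariance. Fix a smooth non-decreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and put

$$f(x)=\chi\Big(\frac{|x|-t(1-3\epsilon)}{t\epsilon}\Big).$$

Since $t(1-3\epsilon)\geqslant1.275$, the third derivatives of $f$ along unit vectors are $O(\epsilon^{-3})$, whatever the dimension.

Following Lindeberg, replace the summands of $X$ one at a time by independent centred Gaussian vectors with the same covariances. The third absolute moment of each replacement is at most $3^{3/4}$ times that of the original summand. Taylor's formula then gives $|Ef(X)-Ef(G)|=O(\epsilon^{-3}\epsilon^4)$. Hence, by (5.1),

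$$P(|X|>t(1-2\epsilon))\leqslant P(|G|>t(1-3\epsilon))+O(\epsilon)\leqslant P(|\zeta|>t(1-3\epsilon))+O(\epsilon).$$

Finally, $P(t(1-3\epsilon)<|\zeta|\leqslant t)=O(\epsilon)$ uniformly in $t$. □

Thus the ball of radius $1.96\,\sigma_n/\sqrt n$ about the sample mean has asymptotic coverage at least 95% whenever $\beta=o(\sqrt n)$. This remains true if the number of leaves and the measure change with $n$, and if the mean lies on or approaches a singular stratum. Rejecting equality of two means when their balls are disjoint is a test of asymptotic level at most 5%.

Note that these procedures may be conservative. However, no smaller multiple of $\sigma_n/\sqrt n$ gives this coverage for all $\mu$, as is seen from measures supported on a geodesic segment.

## 6 Fréchet means in other stratified spaces

Let $\mu$ be a finitely supported probability measure, other than a point mass, on a Hadamard space $\boldsymbol M$. Following [14], let $\delta(\mu)$ be the infimum of $|\int\varphi\,d\mu|^2/\int|\varphi|^2\,d\mu$ over maps $\varphi$ from $\operatorname{supp}\mu$ to a Hilbert space that satisfy the first two conditions in (1.2). The Izeki–Nayatani invariant is $\delta(\boldsymbol M)=\sup_\mu\delta(\mu)$.

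**Corollary 6.1.** *Every complete $CAT(0)$ cube complex $\boldsymbol M$ has $\delta(\boldsymbol M)=0$.*

*Proof.* A finite subset of $\boldsymbol M$ lies in a finite convex subcomplex (cf. [12]), which also contains the mean of any measure on that subset. By Gromov's link condition [7, II.5.20], each tangent cone of this subcomplex is an orthant space. The result follows from Theorem 3.1. □

The right angles in these spaces cannot be reduced. The examples that show this are cones over expanders, a construction due to Gromov [11] and Kondo [15].

**Proposition 6.2.** (a) *For every $0<\alpha<\pi/2$ there is a $CAT(0)$ cone, made of finitely many planar sectors of angle $\alpha$, carrying a finitely supported probability measure that has no unfolding.*

(b) *For every $n$ there is such a cone, for a suitable $\alpha$, and a stationary reversible Markov chain on it with $\sigma=1$, whose transition operator has norm at most $\sqrt5/3$ on mean-zero functions, such that $d(m_n,m)\geqslant1/2$ almost surely.*

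*Proof.* For each prime $p\equiv1\pmod4$, there are connected vertex-transitive $(p+1)$-regular graphs of arbitrarily large girth whose random walk operator has norm at most $\lambda=2\sqrt p/(p+1)$ on mean-zero functions [17]. Take one with girth at least $2\pi/\alpha$ and give its edges length $\alpha$. The Euclidean cone over it is $CAT(0)$ [7, II.3.14].

Let $\mu$ be uniform on the unit vectors corresponding to the vertices. Its mean is fixed by every automorphism of the graph, and so is the cone point.

(a) Choose $p$ so that $\lambda<\cos\alpha$. An unfolding would send the vertices to unit vectors with mean zero, and would satisfy $\Phi(x)\cdot\Phi(y)\geqslant\cos\alpha$ for adjacent $x$ and $y$. However, the average of these inner products over all edges is at most $\lambda$.

(b) Take $p=5$ and $\alpha=\pi/(3n)$, and let $\{\xi_l\}$ be the random walk. The point $m_n$ minimises $\frac12|x|^2-n^{-1}\sum_l\langle x,\xi_l\rangle$. Minimising first along each ray shows that $|m_n|\geqslant n^{-1}\sum_l\langle u,\xi_l\rangle$ for every unit vector $u$. With $u=\xi_1$, this gives $|m_n|\geqslant\cos(n\alpha)=1/2$. □

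Thus the spectral bound in Proposition 5.1(b) fails in general two-dimensional $CAT(0)$ complexes, even if $(1+\lambda)/(1-\lambda)$ is replaced by an arbitrary finite function of $\lambda$.

## Appendix: Hadamard spaces and orthant spaces

The first four facts hold in any Hadamard space; see [7, Chapters II.1–II.3 and II.8] and [24, Sections 2 and 4]. The tangent cone at a point is itself a Hadamard space, and on it

$$\langle u,v\rangle=|u||v|\cos\angle(u,v)=\tfrac12\{|u|^2+|v|^2-d(u,v)^2\}.$$

The vector $\log_xy$ is the initial velocity of the geodesic from $x$ to $y$ parametrised by $[0,1]$.

**(A1)** The map $\log_x$ is 1-Lipschitz, and $|\log_xy|=d(x,y)$.

**(A2)** If a geodesic $\gamma$ leaves $x$ with velocity $u$, then the right derivative of $\frac12d(\gamma(t),y)^2$ at $t=0$ is $-\langle u,\log_xy\rangle$.

**(A3)** The function $F_\mu$ is 1-convex, meaning that $F_\mu(\gamma(t))-t^2/2$ is convex along every unit speed geodesic $\gamma$. In particular, $F_\mu(x)\geqslant F_\mu(m)+\frac12d(x,m)^2$.

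**(A4)** On a tangent cone, $u\mapsto\langle u,v\rangle$ is concave and $|v|$-Lipschitz. For $v\neq0$, it is $-|v|$ times the Busemann function of the ray through $v$.

Orthant spaces, as defined in Section 2, are Euclidean cones and Hadamard spaces [5], [19, Section 6]. The real line is the orthant space with two incompatible axes, and a product of orthant spaces is an orthant space. In particular, the results above also apply to trees with lengths on their pendant edges.

**(A5)** Let $x\in\boldsymbol O$ have set of axes $S$, and let $\boldsymbol O'$ be the orthant space on those remaining axes that are compatible with all of $S$. The tangent cone at $x$ is the orthant space $\mathbb R^S\times\boldsymbol O'\subset\mathbb R^E$. The map $u\mapsto x+u$ is an isometry between sufficiently small balls about $0$ and $x$ (cf. [1, Section 2]).

The last fact is the description of geodesics due to Owen and Provan [21]. For orthant spaces, see [19, Section 6] and [1, Proposition 2 and Theorem 1].

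**(A6)** Given $x,y\in\boldsymbol O$, let $A$ be the set of axes of $x$ that are incompatible with some axis of $y$, and let $B$ be the set of axes of $y$ that are incompatible with some axis of $x$. There are partitions $A=A_1\cup\dots\cup A_k$ and $B=B_1\cup\dots\cup B_k$ into non-empty sets, with $k=0$ if $A$ and $B$ are empty, such that the geodesic from $x$ to $y$ satisfies

$$\gamma(t)=(1-t)x+t(y-y_B)-t\sum_{i=1}^k\frac{|y_{B_i}|}{|x_{A_i}|}\,x_{A_i}$$

for all sufficiently small $t\geqslant0$. The partitions depend only on $x_A$ and $y_B$, and are unchanged when $y$ is multiplied by a positive scalar. Since $y_B=y_I$ in the notation of Section 2, this gives (2.2).
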